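# Quantifying the Limits of Socialbot Attacks under Shared-Neighbor Acceptance: Tight Exponents on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Expected Shared Neighbors (ESN) model of Li, Smith, Pan, Dinh and Thai, a user accepts a socialbot's request with probability equal to a base rate plus the Jaccard similarity of their friend lists. Their greedy bot stalls under this model in simulations. We ask whether every bot must stall, and show that on undirected networks a single bot must. Let $B$ be the sum of the base rates and $W$ their degree-weighted sum. A bot that asks each user once and keeps its friends gains at most $B+1+\sqrt{2W}$ friends in expectation, whatever its policy and the size of the network. This holds even when edges are independent and initially unknown. With probability $0.99$, such a bot reveals only $O(W^{5/4})$ edges. We then treat stronger bots on a fixed graph, where each user has a uniformly random acceptance threshold that is drawn once. If the bot may repeat requests, and even read all thresholds, the exponents $1/2$ and $5/4$ become $2/3$ and $4/3$. If it may also unfriend, they become $1$ and $3/2$. All six exponents are optimal in the worst case. Finally, once the Jaccard term is multiplied by any constant above 1, no bound in terms of $B$ and $W$ remains.

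**Index Terms**—Socialbot Attacks; Jaccard Similarity; Adaptive Algorithms; Threshold Cascades; Martingales.

## 1 Introduction

A socialbot collects private content from an Online Social Network (OSN) by befriending its users. Since mutual friends make a request more convincing [2], each success helps the next one. How far this process can run depends on how users judge requests, and it would be valuable to know a rule of judgment that stops it on every network.

Li, Smith, Pan, Dinh and Thai [1] formalized the attack as the Min-Friending problem, which asks for the fewest requests that yield expected benefit $Q$. They designed a greedy algorithm, AReST, and simulated it under three models of user behavior. Under one of them, the Expected Shared Neighbors (ESN) model, AReST obtains almost nothing. Their explanation is that acceptance probabilities rise too slowly for the bot to establish itself. The observation leaves a basic question open: *is this a weakness of one algorithm on a few datasets, or does the ESN rule limit every attacker on every network?*

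We show that it limits every attacker, and we determine by how much. The relevant parameter is the *exposure* $W$, the expected total degree of the users who would accept a complete stranger. We write $B$ for the expected number of such users.

Two challenges arise. First, the process is not monotone: a new friend makes the bot more attractive to that friend's neighbors and can make it less attractive to everyone else. The order of requests therefore matters, and a well-informed bot can choose among exponentially many orders. Second, the process is critical. Each edge that the bot uses up returns almost one new edge on average, so there is no geometric decay to exploit.

Table 1 collects the bounds. They concern one bot on an undirected network, with no limit on the total number of requests.

| Attacker | Expected friends | Revealed edges, with probability $0.99$ | Expected revealed edges |
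|---|---|---|---|
| Single-request | $B+1+\sqrt{2W}$ | $O(W^{5/4})$ | $O(W\Delta^{1/3})$ |
| Persistent | $2B+O(W^{2/3})$ | $O(W^{4/3})$ | $O(W\Delta^{1/2})$ |
| Unfriending | $2B+O(W)$ | $O(W^{3/2})$ | $O(W\Delta)$ |

TABLE 1: Upper bounds for networks of maximum degree at most $\Delta$. The first row allows independent uncertain edges. The other rows assume a fixed graph and uniform thresholds that are drawn once.

The paper makes four contributions:

- It proves a square-root law for the single-request attacker of [1], with the optimal constant $\sqrt2$, together with bounds on the revealed edges. Hence Min-Friending under ESN has no feasible solution once $Q$ exceeds a bound determined by $B$, $W$, $\Delta$ and the largest individual benefit.
- It proves a two-thirds law for *persistent* attackers, who may repeat requests and may know every user's threshold. This is the main technical result. The same tools handle attackers who also unfriend.
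- It gives simple attacks that attain every exponent in Table 1.
- It shows that no such bounds hold if the Jaccard term is inflated by a factor $1+\varepsilon$, or if users may be asked twice and redraw their thresholds.

**Related Work.** The analyses in [1], [3] compare a greedy policy with the best policy. They do not say how much the best policy can obtain. The same is true of active friending [4], [5], where the goal is to befriend one target. Our threshold description of repeated requests follows Tong et al. [5]. Korolova et al. [6] study how many accounts must be subverted to reveal the links of a network, whereas our attacker has to win each account's consent.

The closest result concerns the linear threshold model of Kempe, Kleinberg and Tardos [7]. Schoenebeck, Tao and Yu [8] showed that on an undirected graph a seed $v$ activates at most $\deg(v)+1$ vertices in expectation; for trees, see also [9]. The Jaccard index is at most the fraction of a user's neighbors who are friends of the bot. On a fixed graph with base rates in $\{0,1\}$, their result therefore gives at most $B+W$ friends and $O(W\Delta)$ revealed edges in expectation. These are the best earlier bounds we know of, and they correspond to the two outer entries in the last row of Table 1. We improve both polynomially for bots that keep their friends. To our knowledge, the other seven entries are new.

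Exploring a critical process with a martingale is a classical technique [10], [11]. Our Lemma 1 is a version of Burkholder's weak-type inequality for the square function [12], and we include its short proof.

**Organization.** Section 2 defines the models and proves two general lemmas. Section 3 describes the attacks, and Section 4 proves the matching upper bounds. Section 5 draws consequences for vulnerability, and Section 6 concludes.

## 2 Problem Models and Preliminaries

### 2.1 Network and Acceptance Models

The users form a finite simple undirected graph $G=(V,E)$. The model of [1] also permits directed edges, but we assume throughout that friendship is mutual. Each possible edge $e$ is present independently with probability $p_e$. We call $G$ *fixed* if every $p_e\in\{0,1\}$.

Let $N(u)$ be the neighborhood of $u$, let $d_u=\mathbb E[\deg(u)]$, and let $\mathrm{vol}(A)=\sum_{u\in A}\deg(u)$. Let $\Delta\ge1$ be a number that bounds all degrees with probability one.

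The bot is not a vertex of $G$. Its current friend set $F$ is initially empty. When a user accepts, all edges at that user are revealed. For $u\notin F$, define

$$J_u=\mathbb E\left[\frac{|N(u)\cap F|}{|N(u)\cup F|}\right],$$

where the expectation is over the unrevealed edges, and $J_u=0$ if $F=\emptyset$.

Each user has a *base rate* $b_u\in[0,1]$ and a *threshold* $\theta_u$. The thresholds are uniform on $(0,1]$, independent of each other and of $G$, and drawn once. User $u$ accepts a request exactly when

$$\theta_u\le b_u+J_u. \tag{1}$$

A first request, sent without knowledge of $\theta_u$, thus succeeds with probability $\min\{1,b_u+J_u\}$. The ESN model of [1] uses $b_u=(d_u/M)^5$ with $M=\max_u d_u$. An account under the attacker's control is modeled by $b_u=1$.

**Definition 1 (Exposure).** The *credulous* users are $S=\{u:\theta_u\le b_u\}$. We set

$$B=\sum_u b_u=\mathbb E|S|,\qquad W=\sum_u b_ud_u=\mathbb E[\mathrm{vol}(S)].$$

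### 2.2 Attacker Models

We consider three classes of attackers and attach an exponent $\alpha$ to each.

**Single-request ($\alpha=2$).** The bot asks each user at most once and never removes a friend. Its choices may depend on the model parameters, earlier responses, revealed edges and private randomness. The probabilities $p_e$ are arbitrary. This class contains all policies considered in [1].

**Persistent ($\alpha=3/2$).** The graph is fixed. The bot may know all thresholds and may repeat requests freely, but it never removes a friend.

**Unfriending ($\alpha=1$).** The bot has the powers of a persistent attacker and may also remove friends at any time.

### 2.3 Problem Formulation

Let $H$ be the set of users who ever accept a request. The number of revealed edges lies between $\mathrm{vol}(H)/2$ and $\mathrm{vol}(H)$. We want bounds on $|H|$ and $\mathrm{vol}(H)$ that hold for all networks and policies. Constants in $O(\cdot)$ are absolute.

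**Definition 2 ($\alpha$-law).** A class of attackers *obeys the $\alpha$-law* if, for every admissible network, all base rates and every policy in the class,

$$\mathbb E|H|\le 2B+O\big(W^{1/\alpha}\big), \tag{2}$$

$$\Pr[\mathrm{vol}(H)\ge x]=O\big(Wx^{-2\alpha/(2\alpha+1)}\big)\quad\text{for all }x>0, \tag{3}$$

$$\mathbb E[\mathrm{vol}(H)]=O\big(W\Delta^{1/(2\alpha-1)}\big). \tag{4}$$

By (3), $\mathrm{vol}(H)=O(W^{1+1/(2\alpha)})$ with probability $0.99$, as listed in Table 1.

### 2.4 Two General Lemmas

**Lemma 1.** *Let $Y_0,Y_1,\dots$ be a finite nonnegative supermartingale with increments $\xi_i=Y_i-Y_{i-1}$. For $\lambda>0$, let $T$ be the first $i$ with $Y_i\ge\lambda$, or $\infty$ if there is none. Then*

$$\Pr[T<\infty]\le\frac{\mathbb EY_0}{\lambda},\qquad \mathbb E\sum_{1\le i\le T}\min\{|\xi_i|,\lambda\}^2\le4\lambda\,\mathbb EY_0 .$$

*Consequently, $\Pr[\sum_i\xi_i^2\ge\lambda^2]\le5\,\mathbb EY_0/\lambda$.*

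*Proof.* The first bound is the maximal inequality.

Let $\psi(y)=4\lambda y-y^2$ on $[0,2\lambda]$ and $\psi(y)=4\lambda^2$ for $y>2\lambda$. This function is concave, nondecreasing and differentiable. If $0\le y<\lambda$ and $y+\xi\ge0$, then

$$\psi(y+\xi)\le\psi(y)+\psi'(y)\xi-\min\{|\xi|,\lambda\}^2 .$$

Indeed, the gap below the tangent equals $\xi^2$ for $\xi\le\lambda$, and it is nondecreasing for $\xi\ge0$.

Apply this inequality at each step $i\le T$, sum, and take expectations. The linear terms have nonpositive expectation, and $0\le\psi(y)\le4\lambda y$. This gives the second bound.

If $T=\infty$ and $\sum_i\xi_i^2\ge\lambda^2$, the truncated sum is also at least $\lambda^2$. Markov's inequality gives the last claim. □

The next lemma derives an $\alpha$-law from two tail bounds. In its applications, $a$ counts friends and $Z$ is a sum of squares.

**Lemma 2.** *Let $\alpha\in\{1,3/2,2\}$. Suppose that nonnegative random variables $a,R,Z$ satisfy*

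$$\mathrm{vol}(H)\le R+\min\{\sqrt{aZ},\,\Delta a\},\qquad \mathbb E|H|\le2B+\mathbb Ea,\qquad \mathbb ER=O(W),$$

*and that, for all $K,\lambda>0$,*

$$\Pr[a\ge K]=O(W/K^\alpha),\qquad \Pr[Z\ge\lambda^2]=O(W/\lambda).$$

*If $\alpha=1$, suppose also that $\mathbb Ea=O(W)$. Then (2), (3) and (4) hold.*

*Proof.* Put $\gamma=2\alpha/(2\alpha+1)$. Let $x\ge1$ and $K=x^{2/(2\alpha+1)}$. If $\mathrm{vol}(H)\ge x$, then $R\ge x/2$, or $a\ge K$, or $Z\ge x^2/(4K)$. These events have total probability

$$O\big(W/x+W/K^\alpha+W\sqrt K/x\big)=O(Wx^{-\gamma}).$$

Since $\mathrm{vol}(H)$ is an integer, the bound extends to $0<x<1$. This proves (3).

For $\alpha=1$, (2) and (4) follow directly from $\mathbb Ea=O(W)$. Let $\alpha>1$. Integrating $\min\{1,O(W/K^\alpha)\}$ gives $\mathbb Ea=O(W^{1/\alpha})$, and hence (2).

For (4), put $x_0=\Delta^{(2\alpha+1)/(2\alpha-1)}$ and note that

$$\mathrm{vol}(H)\le\min\{\mathrm{vol}(H),x_0\}+R+(\Delta a-x_0)_+ .$$

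The three terms have expectations $O(Wx_0^{1-\gamma})$, $O(W)$ and $O(W\Delta^\alpha x_0^{1-\alpha})$, where the first and third follow by integrating the tails. Both $x_0^{1-\gamma}$ and $\Delta^\alpha x_0^{1-\alpha}$ equal $\Delta^{1/(2\alpha-1)}$. □

## 3 Adaptive Attack Strategies

We first show what each class can achieve. None of the following attacks needs to know the thresholds.

**Theorem 1.** *For each of the three classes, with its exponent $\alpha$, and each integer $t\ge2$, there is a fixed graph with base rates such that*

$$B=t,\qquad \Delta=t^{2\alpha-1},\qquad t^{2\alpha}/2\le W\le t^{2\alpha},$$

*and a policy in the class that, with probability at least $1/12$, achieves*

$$|H|\ge t^2/5\quad\text{and}\quad \mathrm{vol}(H)\ge t^{2\alpha+1}/5 .$$

Here $t^2=\Theta(W^{1/\alpha})$ dominates $B$, and $t^{2\alpha+1}=\Theta(W^{1+1/(2\alpha)})=\Theta(W\Delta^{1/(2\alpha-1)})$. So all three bounds of the $\alpha$-law are attained on one family of networks.

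*Proof.* In each construction, $t$ users have base rate 1 and all others have base rate 0.

*Single-request and unfriending attackers.* Let $d=t^{2\alpha-1}$. Take $t$ disjoint complete $(d-1)$-ary trees of depth $t^2$, and give the roots base rate 1. Then $W=t(d-1)$.

The single-request bot, for which $d=t^3$, befriends the roots and then keeps asking unasked children of its friends. While $|F|\le t^2$, each such child has $J_u\ge p:=1/(d+t^2)$.

The unfriending bot, for which $d=t$, asks every child of every $v\in H$ at a moment when $F=\{v\}$. Each child then has $J_u\ge p:=1/d$. The bot can always restore $F=\{v\}$. It removes all friends, befriends the root again, and walks down to $v$, removing each parent after the child accepts. Since thresholds do not change, these requests succeed as they did before.

In both cases $\varepsilon:=1-(d-1)p$ lies in $[1/(t+1),1/t]$. Consider the roots and the vertices reachable from them through users with $\theta_u\le p$. Up to depth $t^2$, they form a Galton–Watson forest with offspring law $\mathrm{Bin}(d-1,p)$. This law has mean $1-\varepsilon$ and variance $\sigma^2\le1$. The size $X$ of the untruncated forest satisfies

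$$\mathbb EX=t/\varepsilon\ge t^2,\qquad \mathrm{Var}\,X=t\sigma^2/\varepsilon^3\le2(\mathbb EX)^2 .$$

By the Paley–Zygmund inequality, $\Pr[X\ge t^2/2]\ge1/12$.

On this event the truncated forest also has at least $\lceil t^2/2\rceil$ vertices, so the bot cannot run out of candidates before that many users have accepted. The first $\lceil t^2/2\rceil$ of them have depth less than $t^2$, and hence degree at least $d-1\ge d/2$. Both claims follow.

*Persistent attackers.* Take the complete graph on $n=t^2+1$ users, and call the $t$ users of base rate 1 seeds. Then $W=t^3$, and $J_u=|F|/t^2$ for all $u\notin F$. The bot asks all non-friends in rounds until a whole round fails. Thus $H$ is the linear threshold cascade of the seeds with edge weights $1/t^2$.

By the live-edge theorem [7, Claim 2.6], $H$ has the following distribution. Every non-seed points independently to a uniformly random neighbor, and $u\in H$ if the pointers from $u$ lead to a seed.

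We now use a birthday estimate, as in [8]. At each of its first $t$ steps, a walk along the pointers that has not yet stopped hits a seed with probability $1/t$. It revisits a vertex with probability less than $1/t$. Hence

$$\Pr[u\in H]\ge\sum_{i=1}^t\frac1t\Big(1-\frac2t\Big)^{i-1}\ge\frac{1-e^{-2}}2>\frac25 .$$

So $\mathbb E|H|\ge2n/5$. Since $|H|\le n$, this gives $\Pr[|H|\ge n/5]\ge1/4$. Every degree is $t^2$, which completes the proof. □

**Proposition 1.** *Consider a star with $W$ leaves, where the center has base rate 1 and the leaves have base rate 0. As $W\to\infty$, a single-request bot gains $(1-o(1))\sqrt{2W}$ friends with probability $1-o(1)$.*

*Proof.* The bot befriends the center and then asks the leaves. When $|F|=j$, a leaf accepts with probability $1/j$. With unlimited leaves, the number of leaf requests needed to reach $k$ friends is a sum of independent geometric variables. It has mean $\binom k2$ and variance at most $k^3$. Apply Chebyshev's inequality. □

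## 4 Theoretical Analysis

We now prove that no policy in the respective class improves on these exponents. We begin with the attacker of [1] and then generalize.

### 4.1 Single Requests: The Square-Root Law

Consider a request to $u$, and write

$$k=|F|,\qquad m=|N(u)\cap F|,\qquad D=|N(u)\setminus F| .$$

We condition on the history, which consists of the bot's private randomness, the thresholds of the users already asked, and the revealed edges. The history determines $k$ and $m$.

Responses depend only on thresholds and revealed edges. So, given the history, $D$ is a sum of independent Bernoulli variables and $\theta_u$ is an independent uniform variable. Let $\mu\le d_u$ be the conditional mean of $D$.

**Lemma 3.** *If $k\ge1$, then $J_u\,(k-1+\mu)\le m$. On a fixed graph, $J_u\,(k+\mu)=m$.*

*Proof.* We have $J_u=m\,\mathbb E[1/(k+D)]$, which gives the second claim.

Write $D=\sum_vI_v$ with $\mathbb EI_v=p_v$, and read $0/0$ as $0$. By independence,

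$$\mathbb E\frac{I_v}{k-1+D}=p_v\,\mathbb E\frac1{k+D-I_v}\ge p_v\,\mathbb E\frac1{k+D}.$$

Sum over $v$ and add the inequality $\mathbb E\frac{k-1}{k-1+D}\ge\mathbb E\frac{k-1}{k+D}$. This yields $1\ge(k-1+\mu)\,\mathbb E[1/(k+D)]$. □

Call a friend *persuaded* if it is not credulous, and let $a_i$ be the number of persuaded friends after $i$ requests. We keep an account of the bot's resources. It starts at $Y_0=W$, and the $i$-th request, sent to $u$, changes it by

$$\xi_i=D\cdot\mathbf 1\{u\text{ accepts}\}-m-b_ud_u . \tag{5}$$

The next lemma says that the $j$-th persuaded friend costs the account about $j$ units.

**Lemma 4.** *We have $Y_i\ge0$, and both $Y_i$ and $Y_i+\binom{a_i}2$ are supermartingales. On a fixed graph, so is $Y_i+\binom{a_i+1}2$.*

*Proof.* Each user is asked at most once, so the terms $b_ud_u$ sum to at most $W$. An edge counted in $m$ joins $u$ to an earlier friend $v$. It was counted in $D$ when $v$ accepted, and it is subtracted only once. Hence $Y_i\ge0$.

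Given the history, $u$ is credulous with probability $b_u$ and becomes persuaded with probability at most $J_u$. Both events are independent of $D$. The expected change of $Y_i+\binom{a_i}2$ is therefore at most

$$b_u\mu+J_u(\mu+a_{i-1})-m-b_ud_u\le J_u(\mu+a_{i-1})-m .$$

If $k=0$, the right side is zero. Otherwise $a_{i-1}\le k-1$, because the first friend must be credulous, and Lemma 3 shows that the right side is nonpositive.

Since $a_i$ is nondecreasing, $Y_i$ is also a supermartingale. On a fixed graph, repeat the computation with $a_{i-1}+1\le k$ in place of $a_{i-1}$. □

**Theorem 2.** *On every undirected network with independent edges, every single-request attacker satisfies*

$$\mathbb E|H|\le B+1+\sqrt{2W}.$$

*On a fixed graph the term $1$ can be omitted. Moreover, single-request attackers obey the $2$-law.*

*Proof.* Let $a$ be the final number of persuaded friends, so that $\mathbb E|H|\le B+\mathbb Ea$. By Lemma 4, $\mathbb E[a(a-1)]\le2W$, and Jensen's inequality gives $\mathbb Ea\le1+\sqrt{2W}$. On a fixed graph, $\mathbb E[a(a+1)]\le2W$ gives $\mathbb Ea\le\sqrt{2W}$.

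It remains to check the hypotheses of Lemma 2. The first persuaded friend has a credulous neighbor, so

$$\Pr[a\ge1]\le\Pr[\mathrm{vol}(S)\ge1]\le W.$$

For integers $K\ge2$, we have $\Pr[a\ge K]\le W/\binom K2$. Hence $\Pr[a\ge K]\le4W/K^2$ for all $K>0$.

Let $Z=\sum_i\xi_i^2$. Lemmas 1 and 4 give $\Pr[Z\ge\lambda^2]\le5W/\lambda$.

If $u$ is persuaded by the $i$-th request, then (5) gives

$$\deg(u)=m+D=\xi_i+2m+b_ud_u.$$

Over all persuaded friends, the values of $m$ sum to at most $\binom a2+\mathrm{vol}(S)$. This is because they count distinct edges, each joining two persuaded friends or touching $S$. The corresponding $\xi_i$ sum to at most $\sqrt{aZ}$ by Cauchy–Schwarz. Adding the degrees of the credulous friends, we obtain

$$\mathrm{vol}(H)\le R+\sqrt{aZ},\qquad R:=3\,\mathrm{vol}(S)+a(a-1)+W .$$

Finally, $\mathbb ER\le6W$ and $\mathrm{vol}(H)\le R+\Delta a$. Lemma 2 applies. □

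By Proposition 1, the constant $\sqrt2$ cannot be lowered.

### 4.2 Unfriending: A Dominating Cascade

For the rest of Section 4 the graph is fixed, so $d_u=\deg(u)$. The account (5) no longer works, since a bot that knows the thresholds can avoid every rejection. We instead bound a cascade that contains all possible attacks.

Let $S^+=S\cup\{u:b_u\ge1/2\}$. Then

$$\mathbb E|S^+|\le2B,\qquad \mathbb E[\mathrm{vol}(S^+)]\le2W .$$

Conditionally on $S^+$, the variables

$$\eta_u=\frac{\theta_u-b_u}{1-b_u},\qquad u\notin S^+,$$

are independent and uniform on $(0,1]$. Isolated users outside $S^+$ never accept, and we ignore them. For the remaining $u\notin S^+$, put

$$h_u=(1-b_u)d_u\ge d_u/2,\qquad j_u=\lceil\eta_uh_u\rceil .$$

**Definition 3 (Dominating Cascade).** Let $C$ be the smallest set that contains $S^+$ and every $u\notin S^+$ having at least $j_u$ neighbors in $C$. Put

$$Z=\sum_{u\in C\setminus S^+}d_u^2 .$$

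Since $J_u\le|N(u)\cap F|/d_u$, rule (1) lets $u\notin S^+$ accept only if $|N(u)\cap F|\ge j_u$. By induction, $H\subseteq C$ for every unfriending attack, and hence for every persistent attack.

**Lemma 5.** *We have $\mathbb E|C\setminus S^+|\le3W$, and $\Pr[Z\ge\lambda^2]\le800\,W/\lambda$ for all $\lambda>0$.*

*Proof.* We explore $C$ with a queue of directed edges, always listing edges in a fixed order. Initially $S^+$ is active and the queue holds all edges directed out of its users.

Repeatedly remove the first edge $(v,u)$. If $u$ is active, discard the edge. Otherwise one *step* takes place, in which $u$ is *hit*. At its $j_u$-th hit, $u$ becomes active, and we append the $d_u-j_u$ edges from $u$ to the neighbors that have not hit it. The final active set is $C$.

*A martingale.* Suppose that a step delivers the $j$-th hit to $u$. Given $S^+$ and the outcomes of earlier steps, $\eta_uh_u$ is uniform on $(j-1,h_u]$. So the hit activates $u$ with probability $1/\max\{1,h_u-j+1\}$.

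Let $\xi=(h_u-j)_+$ if it does, and $\xi=-1$ otherwise. Then $\xi$ has conditional mean zero. Let $Y$ be the martingale with these increments and $Y_0=\mathrm{vol}(S^+)+W$, so that $\mathbb EY_0\le3W$. At all times,

$$Y\ge(\text{queue length})+\#\{\text{active users outside }S^+\}+\sum_{u\text{ inactive}}b_ud_u .$$

This holds initially. A failed hit lowers both sides by 1, and a discarded edge lowers only the right side. An activation changes the right side by

$$-1+(d_u-j)+1-b_ud_u=h_u-j\le\xi.$$

It follows that $Y\ge0$ and $\mathbb E|C\setminus S^+|\le3W$.

*From increments to degrees.* Lemma 1 controls the increments, but a user who is activated by a late hit contributes an increment far below its degree. We show that this loses only a constant factor on average.

Let $T$ be as in Lemma 1, and let $A_T$ be the set of users activated at steps $i\le T$. Fix $u\notin S^+$ with $d_u\ge8$, and condition on $S^+$ and on all $\eta_v$ with $v\ne u$. Run the exploration as though every hit on $u$ failed. Let $\ell$ be the number of hits that $u$ receives up to and including the time $T$ of that run.

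The real run agrees with this one until the $j_u$-th hit on $u$. Therefore $u\in A_T$ if and only if $j_u\le\ell$, that is, if and only if $\eta_u\le\ell/h_u$. Since $\ell$ does not depend on $\eta_u$,

$$\Pr[u\in A_T,\ \eta_u\le1/4]\ge\tfrac14\Pr[u\in A_T].$$

When $\eta_u\le1/4$, the increment at the activation of $u$ is at least

$$3h_u/4-1\ge3d_u/8-1\ge d_u/4.$$

We now remove the conditioning, sum over $u$ and apply Lemma 1:

$$\mathbb E\sum_{u\in A_T:\,d_u\ge8}\min\{d_u,\lambda\}^2\le64\;\mathbb E\sum_{1\le i\le T}\min\{|\xi_i|,\lambda\}^2\le768\,\lambda W .$$

A user with $d_u\le7$ has $\min\{d_u,\lambda\}^2\le7\lambda$, so such users add at most $21\lambda W$ in expectation.

If $T=\infty$ and $Z\ge\lambda^2$, then $\sum_{u\in A_T}\min\{d_u,\lambda\}^2\ge\lambda^2$. By Markov's inequality and Lemma 1,

$$\Pr[Z\ge\lambda^2]\le3W/\lambda+789W/\lambda\le800W/\lambda.\qquad\square$$

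**Theorem 3.** *On fixed undirected graphs, unfriending attackers obey the $1$-law.*

*Proof.* Take $a=|H\setminus S^+|$ and $R=\mathrm{vol}(S^+)$, and let $Z$ be as in Definition 3. Then $\mathbb E|H|\le2B+\mathbb Ea$ and $\mathbb ER\le2W$. Since $H\subseteq C$, Cauchy–Schwarz gives

$$\mathrm{vol}(H)\le R+\min\{\sqrt{aZ},\Delta a\}.$$

Lemma 5 and Markov's inequality supply the other hypotheses of Lemma 2. □

### 4.3 Persistent Attackers: The Two-Thirds Law

The cascade $C$ uses only the inequality $|N(u)\cup F|\ge d_u$. For a bot that keeps its friends, we can also exploit $|N(u)\cup F|\ge|F|$. We show that gaining $K$ friends then requires volume of order $K^2$, except with exponentially small probability. This forces $Z$ to be at least of order $K^3$, which Lemma 5 makes unlikely.

A direct union bound over request orders would lose a factor of $K!$. We avoid this by recording each friend's position only up to a factor of two, and replaying the attack in a canonical order.

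**Lemma 6.** *Let $K\ge1$ be an integer and $U=K^2/1000$. Let $\mathcal E_K$ be the event that some persistent attack gains at least $K$ friends outside $S^+$, of which the first $K$, say $u_1,\dots,u_K$, satisfy*

$$\mathrm{vol}(S^+)+\sum_{i=1}^Kd_{u_i}\le U .$$

*Then $\Pr[\mathcal E_K\mid S^+]\le2^{-K}$.*

*Proof.* Fix $S^+$ and consider such an attack. When $u_i$ accepts, the bot's friends include $u_1,\dots,u_{i-1}$ and its very first friend, who is credulous. So $|F|\ge i$.

Let $m_i$ be the number of neighbors of $u_i$ in $S^+\cup\{u_1,\dots,u_{i-1}\}$. Rule (1) and $1-b_{u_i}>1/2$ imply $\eta_{u_i}\le2m_i/i$.

Let $r_i$ be the largest power of two not exceeding $i$, and give $u_i$ the *label* $r(u_i)=r_i$. Then

$$1\le q(u_i):=\lceil\eta_{u_i}r_i/2\rceil\le m_i . \tag{6}$$

*Encoding.* We replay the attack with a queue. Initially $S^+$ is active, and all edges directed out of its users are queued in the fixed order. Process the edges one at a time, counting $(v,u)$ as a hit on $u$. When a user $u\in\{u_1,\dots,u_K\}$ receives its $q(u)$-th hit, activate it and append all $d_u$ edges out of it, again in the fixed order.

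By (6) and induction on $i$, every $u_i$ is eventually activated. At most $U$ edges are processed.

The *record* of the attack consists of two items:

- the $K$ positions in $\{1,\dots,\lfloor U\rfloor\}$ at which activations occur;
- the sequence of labels, listed in order of activation.

Given $S^+$, the record determines the whole replay. One processes the queue and, at each recorded position, activates the head of the current edge. In particular, the record determines the $K$ users, their labels $r(u)$ and their hit counts $q(u)$.

*Probability of one record.* Put $\Pi=\prod_{i=1}^Kr_i$. Consider any record that decodes to $K$ distinct users outside $S^+$. It can arise only if $\lceil\eta_ur(u)/2\rceil=q(u)$ for each of them. This confines $\eta_u$ to an interval of length $2/r(u)$. By independence, the record arises with probability at most $2^K/\Pi$.

*Number of records.* There are at most $U^K/K!$ sets of positions.

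For each power of two $r\le K$, let $n_r$ be the number of $i\le K$ with $r_i=r$. We have $r^{n_r}/n_r!\le e^r$, and these values of $r$ sum to less than $2K$. So the number of label sequences is

$$\frac{K!}{\prod_rn_r!}\le\frac{K!\,e^{2K}}{\Pi}.$$

Finally, $r_i\ge i/2$ gives $\Pi\ge K!/2^K\ge(K/(2e))^K$. The union bound over records yields

$$\Pr[\mathcal E_K\mid S^+]\le\frac{(2e^2U)^K}{\Pi^2}\le\Big(\frac{8e^4U}{K^2}\Big)^K\le2^{-K},$$

because $8e^4<500$. □

**Theorem 4.** *On fixed undirected graphs, persistent attackers obey the $3/2$-law. In particular, $\mathbb E|H|\le2B+O(W^{2/3})$, even if the bot knows all thresholds.*

*Proof.* Use the same $a$, $R$ and $Z$ as in Theorem 3. By Lemma 2, it suffices to show that $\Pr[a\ge K]=O(W/K^{3/2})$ for integers $K\ge1$.

Suppose that $a\ge K$, and let $u_1,\dots,u_K$ be the first friends outside $S^+$. Since $u_1$ has a neighbor in $S^+$, we have $\mathrm{vol}(S^+)\ge1$. At least one of the following cases occurs.

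1. The event $\mathcal E_K$ holds and $\mathrm{vol}(S^+)\ge1$. By Lemma 6, this has probability at most $2W\cdot2^{-K}$.
2. We have $\mathrm{vol}(S^+)>K^2/2000$. This has probability at most $4000\,W/K^2$.
3. We have $\sum_id_{u_i}>K^2/2000$. All $u_i$ lie in $C\setminus S^+$, so Cauchy–Schwarz gives $Z\ge K^3/2000^2$. By Lemma 5, this has probability $O(W/K^{3/2})$.

The three probabilities sum to $O(W/K^{3/2})$. □

Together with Theorem 1, this shows that knowing every threshold gives the same worst-case exponents as simply asking again.

## 5 Vulnerability Analysis

### 5.1 Consequences for Min-Friending

The benefit $f$ in [1] has one term for each friend, each friend of a friend, and each revealed edge directed out of a friend. If every term is at most $\beta$, then $f\le\beta(|H|+2\,\mathrm{vol}(H))$.

**Corollary 1.** *There is an absolute constant $c$ with the following property. Consider Min-Friending with single requests under ESN, on an undirected network with independent edges, where every individual benefit is at most $\beta$. If*

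$$Q>c\beta\,(B+W\Delta^{1/3}),$$

*then no policy has expected benefit at least $Q$.*

*Proof.* A persuaded friend has degree at least 1, so $|H|\le|S|+\mathrm{vol}(H)$. Hence $\mathbb Ef\le\beta(B+3\,\mathbb E[\mathrm{vol}(H)])$. Apply Theorem 2. □

**Corollary 2.** *In the setting of Theorem 2, let $b_u=(d_u/M)^5$ as in [1]. Suppose that, for some $\tau>1/5$ and all $i$, the $i$-th largest expected degree is at most $Mi^{-\tau}$. Then every single-request attacker satisfies*

$$\mathbb E|H|\le1+\zeta(5\tau)+\sqrt{2\zeta(6\tau)M},$$

*where $\zeta$ is the Riemann zeta function.*

*Proof.* We have $B\le\sum_ii^{-5\tau}$ and $W\le M\sum_ii^{-6\tau}$. Apply Theorem 2. □

On such a network, the best bot gains friends at most on the order of the square root of the largest expected degree, even if it asks everyone. Replacing AReST by another single-request algorithm cannot remove this limit.

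### 5.2 Sensitivity to User Behavior

Lemma 4 depends on the coefficient of the Jaccard term being at most 1. The next theorem shows that this restriction is necessary.

**Theorem 5.** *Let $0<\varepsilon\le1$, and replace (1) by $\theta_u\le b_u+(1+\varepsilon)J_u$. There is a constant $W_0(\varepsilon)$ such that, for every integer $K\ge1$, some fixed forest with $B\le W\le W_0(\varepsilon)$ allows a single-request bot to gain at least $K$ friends with probability at least $1/2$.*

*Proof.* Set

$$\kappa=\varepsilon/20,\qquad L=\lceil2/\kappa^2\rceil,\qquad n_0=\lceil18/(\varepsilon^2\kappa)\rceil,\qquad n_{i+1}=\lceil(1+\kappa)n_i\rceil.$$

Since $n_i\ge1/\kappa$, we have $n_{i+1}\le(1+2\kappa)n_i$.

Take $n_0$ roots of base rate 1, and give each vertex of depth $i\le K$ exactly $Ln_i$ children of base rate 0. Then $W=Ln_0^2$, which does not depend on $K$.

The bot first befriends the roots. In round $i=0,\dots,K-1$, it has $n_i$ friends at depth $i$, and it asks their $Ln_i^2$ children until $n_{i+1}$ of them accept. During this round,

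$$|F|\le\sum_{j\le i+1}n_j\le\frac{2n_{i+1}}{\kappa}\le\kappa Ln_{i+1}.$$

Each child $u$ that is asked has $|N(u)\cup F|=Ln_{i+1}+|F|$. It therefore accepts whenever

$$\theta_u\le\frac{1+\varepsilon}{(1+\kappa)Ln_{i+1}}.$$

The number of children satisfying this condition is binomial with mean

$$\nu=\frac{(1+\varepsilon)n_i^2}{(1+\kappa)n_{i+1}}\ge(1+\varepsilon)e^{-5\kappa}n_{i+1}\ge(1+\varepsilon/2)\,n_{i+1},$$

where we used $e^{\varepsilon/4}\le1+\varepsilon/3\le(1+\varepsilon)/(1+\varepsilon/2)$.

Thus $\nu-n_{i+1}\ge\varepsilon\nu/3$. By Chebyshev's inequality, the round fails with probability at most $9/(\varepsilon^2n_{i+1})$. These probabilities sum to at most $9/(\varepsilon^2\kappa n_0)\le1/2$. If no round fails, the bot has at least $K$ friends. □

The same construction shows why thresholds must be drawn only once in Theorems 3 and 4. All its requests have $J_u\le1/2$. Under the original rule (1), two consecutive attempts with independently drawn thresholds succeed with probability $2J_u-J_u^2\ge\frac32J_u$. So the proof with $\varepsilon=1/2$ applies, and no bound in terms of $B$ and $W$ holds.

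## 6 Conclusion

On undirected networks, the ESN rule limits the expected gain of a single bot by a function of the credulous users alone. Beyond a term proportional to their number, the worst-case gain is of order $W^{1/2}$ with single requests. On fixed graphs with thresholds drawn once, it is of order $W^{2/3}$ with repeated requests, and of order $W$ with unfriending. The numbers of revealed edges obey corresponding tight laws. Within this model, restricting unfriending and then repeated requests each lowers the attacker's exponent.

These results concern the ESN model, which, as [1] notes, was not fitted to observed behavior. Theorem 5 shows that they do not survive a multiplicative increase in users' trust. The constants in Theorems 3 and 4 have not been optimized. Coalitions of bots that befriend one another in order to pose as mutual friends fall outside our analysis and are a natural next question.
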